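\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\PC}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Locally invariant manifolds and foliations\\ along arbitrary reference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally invariant manifolds of a non-invertible map are known to exist along a smooth reference manifold carrying a smooth splitting with uniform spectral gaps. We replace the reference manifold by an arbitrary locally closed, locally invariant set, and the gaps by inequalities between Lyapunov exponents. We show that a submanifold which is invariant to finite order along the set can be corrected to a locally invariant one. The inequalities required are sharp, weaken as the order grows, and imply neither normal hyperbolicity nor domination. For continuous dominated bundles we obtain necessary and sufficient conditions for existence. We also construct locally invariant foliations from continuous bundles. This removes the loss of a derivative between centre manifold and stable foliation in a recent theorem of MacDonald, a problem left open there.
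\end{abstract}

\section{Introduction}

MacDonald \cite{Mac} recently constructed smooth, locally invariant manifolds and foliations for maps which need not be invertible. His reference geometry is a locally invariant $C^k$ submanifold $X$, on which the map acts diffeomorphically, with a $C^k$ splitting $\T X\oplus E^-\oplus E^+$ subject to uniform spectral bounds. This paper extends those theorems to singular reference sets and continuous bundles, under weaker spectral hypotheses.

\vspace{2mm}
\noindent\textbf{Reference sets for large-step gradient descent: }The theorems of \cite{Mac} were designed to give normal forms for gradient descent near its minimisers; see \cite{MV} for such an analysis. Sets of minimisers need not be manifolds, however, and the Hessian spectrum varies along them, so a pointwise gap need not yield uniform bounds. The smoothness of the splitting also has a cost. The tangent bundle of a $C^k$ centre manifold is only $C^{k-1}$, and accordingly \cite[Corollary 1.4]{Mac} needs $k\geq2$ and produces only a $C^{k-1}$ stable foliation. The removal of these two restrictions, and of the smoothness of the splitting, is posed as a problem in \cite{Mac}. We solve it below.

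\vspace{2mm}
\noindent\textbf{Invariant manifolds: }Centre manifolds through general invariant sets were constructed by Chow, Liu and Yi \cite{CLY} for flows, by Bonatti and Crovisier \cite{BC} for diffeomorphisms, and by Chen \cite{Chen} for non-invertible maps of Banach spaces. These works assume uniform expansion or contraction in the normal directions, in addition to domination. The paper \cite{BC} also gives a necessary and sufficient condition for existence. A second line of work, beginning with Sternberg \cite{St}, trades spectral gaps for invariance to high order. It gives invariant manifolds at fixed points \cite{dlL,CFL} and conjugacies near compact invariant manifolds \cite{Rob,BK}. Our main theorem carries this trade to arbitrary locally invariant sets. The closest earlier results are those of \cite{Mac,BC}.

\vspace{2mm}
\noindent\textbf{Invariant foliations: }Transverse smoothness of stable foliations under bunching conditions is studied for invariant or overflowing reference geometries in \cite{Fen,PSW,Brown,Chen2}. Leaves tangent to non-dominated bundles are constructed orbit by orbit in \cite{FLM}. Over locally invariant bases, the closest result is \cite[Theorem 1.3]{Mac}, which requires $C^{k,1}$ bundles.

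\vspace{2mm}
\noindent\textbf{Basic definitions and statement of results: }Let $M$ be a $C^\infty$ manifold, embedded as a closed submanifold of $\RB^d$. Let $k\geq1$ be an integer and let $f:M\to M$ be $C^k$. All submanifolds are embedded.

\begin{definition}
\begin{enumerate}
\item A \textbf{reference set} is a locally closed set $X\subset M$ such that $X\cap f^{-1}(X)$ is open in $X$. It is \textbf{reversible} if $f$ maps $X\cap f^{-1}(X)$ homeomorphically onto an open subset of $X$.
\item A submanifold $N$ is \textbf{locally invariant} if $f(N)\cap U\subset N$ for some neighbourhood $U$ of $N$. It is \textbf{diffeomorphically} so if, in addition, $f$ maps $N\cap f^{-1}(N)$ diffeomorphically onto an open subset of $N$.
\item A continuous subbundle $E\subset\T M_X$ is \textbf{locally invariant} if $\T f(E_x)\subset E_{f(x)}$ for all $x\in X\cap f^{-1}(X)$.
\item A submanifold $S\supset X$ is \textbf{invariant to order $m$} if, for each $x\in X\cap f^{-1}(X)$, one has $\dist(f(z),S)=o(|z-x|^m)$ as $z\to x$ in $S$.
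\end{enumerate}
\end{definition}

Invariance to order one says exactly that $\T S_X$ is locally invariant. Fix a reference set $X$, and let $\PC$ be the possibly empty set of ergodic $f$-invariant probability measures with compact support in $X$. If $B$ is a locally invariant bundle, or the quotient of $\T M_X$ by one, define functions on $\PC$ by
\[
\lambda^-(B):=\lim_{n\to\infty}\frac1n\int\log\|\T f^n|_B\|\,d\mu,\qquad
\lambda^+(B):=\lim_{n\to\infty}\frac1n\int\log\|(\T f^n|_B)^{-1}\|\,d\mu .
\]
The value $-\infty$ is allowed, and $0\cdot(-\infty)=0$. Inequalities between such functions are meant at each $\mu\in\PC$ separately. For a locally invariant bundle $E$, put
\[
\rho_j^\pm:=j\,\lambda^\pm(E)+\lambda^\mp(\T M/E).
\]

Each theorem has a relatively stable case ($\pm=-$) and a relatively unstable case ($\pm=+$). We adopt two conventions.
\begin{itemize}
\item A hypothesis involving $\lambda^+(B)$ includes the assumption that $\T f$ is invertible on the fibres of $B$ over $X\cap f^{-1}(X)$.
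\item When $\pm=+$, the set $X$ is assumed reversible, and local invariance of manifolds means diffeomorphic local invariance, in hypotheses and conclusions alike. When $\pm=-$, the map $f$ need not be injective on $X$.
\end{itemize}

Finally, call a continuous function $\tau:\RB^d\to\RB$ a \emph{distance rate} for $X\subset S$ if, for some Riemannian distance $d_0$ on $M$ and all $z\in S$ near $X\cap f^{-1}(X)$,
\[
d_0(f(z),X)\leq e^{\tau(z)}d_0(z,X)\quad(\pm=-),\qquad d_0(z,X)\leq e^{\tau(f(z))}d_0(f(z),X)\quad(\pm=+).
\]

\begin{theorem}[Locally invariant manifold theorems]\label{thm:A}
Let $q\geq k$ and $1\leq m\leq q$ be integers, and put $a:=\min\{m+1,q\}$. Let $f$ be $C^q$, let $S\supset X$ be a $C^q$ submanifold invariant to order $m$, and put $E:=\T S_X$. Assume that either
\begin{enumerate}
\item[(i)] $a\leq k$, $\rho_a^\pm<0$ and $\rho_k^\pm<0$; or
\item[(ii)] $a>k$ and $\rho_k^\pm+(a-k)\int\tau\,d\mu<0$ for some distance rate $\tau$.
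\end{enumerate}
Then every compact $K\subset X$ lies in a locally invariant $C^k$ manifold, of the same dimension as $S$, which has contact of order $\min\{m,k\}$ with $S$ at each point of $K$.
\end{theorem}

To recover \cite[Theorem 1.2]{Mac}, take $q=k$ and $m=1$, and let $S$ be the exponential of a thin tube in $E^\pm$. The hypotheses of that theorem imply $\rho^\pm_j<0$ for $1\leq j\leq k$. For $k\geq2$, the domination condition $\rho^\pm_1<0$ is thus superfluous.

Case (ii) goes further. Suppose that $X$ is compact, that $f$ and $S$ are $C^\infty$, that $S$ is invariant to all orders, and that $\tau<0$. Under our two conventions, (ii) then applies for every $k$, with no spectral gap at all and whatever the dynamics on $X$. None of the strict inequalities in (i) and (ii) can be relaxed to a weak one, and reversibility cannot be dropped when $\pm=+$ (Examples \ref{ex:1}--\ref{ex:3}).

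Suppose next that only a continuous bundle $E$ is given. An \emph{$\epsilon$-carrier} of a set $K\subset X$ is a $C^k$ submanifold containing $K$ whose tangent space at each $x\in K$ lies within distance $\epsilon$ of $E_x$ in the Grassmannian. We say that $X$ has \emph{local $\epsilon$-carriers} if each of its points has a neighbourhood in $X$ with an $\epsilon$-carrier.

\begin{theorem}[Criteria for continuous bundles]\label{thm:B}
Let $E$ be a continuous locally invariant bundle with $\rho_1^\pm<0$ and $\rho_k^\pm<0$.
\begin{enumerate}
\item[(a)] Every compact $K\subset X$ has a locally invariant $0$-carrier if and only if $X$ has local $0$-carriers.
\item[(b)] Every compact $K\subset X$ has locally invariant $\epsilon$-carriers for all $\epsilon>0$ if and only if $X$ has local $\epsilon$-carriers for all $\epsilon>0$. The former can be chosen tangent to $E$ at each point having a forward ($\pm=-$) or backward ($\pm=+$) orbit contained in $K$.
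\item[(c)] Let $X$ be compact, with $f(X)\subset X$ if $\pm=-$ and $f(X)=X$ if $\pm=+$. Then $X$ has a locally invariant $0$-carrier if and only if, for each $x\in X$, every limit of $(x'-x'')/|x'-x''|$ as distinct points $x',x''\in X$ tend to $x$ lies in $E_x$.
\end{enumerate}
\end{theorem}

The condition in (b) holds whenever $X$ is a $C^k$ manifold with $\T X\subset E$, so no smoothness of the splitting is needed for existence. Exact tangency to a prescribed continuous bundle at the remaining points can be impossible (Example \ref{ex:4}). In (c), a first-order condition yields a $C^k$ manifold. For diffeomorphisms with uniform normal expansion or contraction, (c) is due to Bonatti and Crovisier \cite{BC}, who also treat non-integer smoothness.

For foliations, call a bundle over $X$ $C^k$ if it is the restriction of a $C^k$ plane field defined near $X$.

\begin{theorem}[Locally invariant foliation theorems]\label{thm:C}
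Let $f$ be $C^{k,1}$, let $S\supset X$ be a locally invariant $C^k$ manifold, and let $F\to X$ be a continuous locally invariant bundle with $F\cap\T S=0$. Assume that $\lambda^\pm(F)<0$ and
\begin{equation}\label{eq:bunch}
s\,\lambda^\pm(F)+j\,\lambda^\pm(\T S)+\lambda^\mp(\T M/F)<0\qquad\text{for }j=0\text{ and }j=k.
\end{equation}
Here $s=1$; if $X=S$, $F$ is $C^k$ and $f$ is $C^{k+1,1}$, one may instead take $s=2$.

Then for each compact $K\subset X$ and $\epsilon>0$ there are a locally invariant $C^k$ manifold $W$ and a $C^k$ submersive retraction $\pi$ of $W$ onto a neighbourhood of $K$ in $S$, such that $\pi\circ f=f\circ\pi$ on $W\cap f^{-1}(W)$. For $x\in K$, the tangent space at $x$ of the leaf $\pi^{-1}(x)$ lies within $\epsilon$ of $F_x$. It equals $F_x$ if $F$ is $C^k$, or if $x$ has a forward ($\pm=-$) or backward ($\pm=+$) orbit contained in $K$.
\end{theorem}

The case $X=S$, $F=E^\pm$, $s=1$ contains \cite[Theorem 1.3]{Mac}. The case $s=2$ shows that one more derivative of $f$ allows the rate along the leaves in that theorem to be squared.

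\begin{corollary}[Synthesis without loss of derivatives]\label{cor}
Let $k\geq1$, let $f$ be $C^{k,1}$ and let $X$ be reversible. Let $\T M_X=E\oplus F$ be a continuous locally invariant splitting, with $E\neq0$, such that
\[
\lambda^-(F)+k\lambda^+(E)<0,\qquad \lambda^-(F)+j\lambda^-(E)+\lambda^+(E)<0\quad(j=0,k).
\]
Suppose that $X$ and $E$ satisfy one of the three criteria of Theorem \ref{thm:B} with $\pm=+$. Then every compact $K\subset X$ lies in a diffeomorphically locally invariant $C^k$ manifold $N$, and some open $W\supset N$ has a $C^k$ submersive retraction $\pi:W\to N$ with $\pi\circ f=f\circ\pi$ on $W\cap f^{-1}(W)$. The tangent spaces of $N$ and of the leaves are related to $E$ and $F$ as in Theorem \ref{thm:B} ($\pm=+$) and Theorem \ref{thm:C} ($\pm=-$).
\end{corollary}

To see this, apply Theorem \ref{thm:B} to a compact neighbourhood $K'$ of $K$ in $X$, obtaining $N$. Then apply Theorem \ref{thm:C} with $S=N$ and with the interior of $K'$ in $X$ as reference set. Its hypotheses hold because $\T N=E$ on the support of any invariant measure in $K'$, and $\T M/F\cong E$. Also $\lambda^-(F)<0$, by the interpolated inequality with $j=1$ and the bound $\lambda^-(E)+\lambda^+(E)\geq0$.

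Under the hypotheses of \cite[Corollary 1.4]{Mac}, both tangencies are exact, and we obtain a $C^k$ foliation for every $k\geq1$. If $X$ is a compact set of fixed points, its limit secants are fixed by $\T f$ and so lie in $E$. Corollary \ref{cor} therefore applies to gradient descent along \emph{any} compact set of critical points, under pointwise conditions on eigenvalues.

The proofs are graph transform arguments, and much of their machinery is borrowed. Weighted supremum norms and fibre contraction come from \cite{HPS}. The use of cutoffs and of Whitney's theorem comes from \cite{CLY,BC}, and logarithmic and base cutoffs from \cite{Mac}. We treat both signs at once using Chaperon's generating maps \cite{Cha}, and our adapted norms follow an idea of Gourmelon \cite{Gou}. Two further points make the extensions possible.
\begin{enumerate}
\item We control the derivative of order $\min\{a,k\}$ first, with a weight built from the distance to $X$. Lower derivatives are then small by Taylor's theorem, and need no spectral gap.
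\item A rescaling of the leaves, with the scale as a new variable, reduces the smoothness of foliations to the lemma used for manifolds. The bundle $F$ enters only through a $C^0$ approximation.
\end{enumerate}

\noindent\textbf{Structure of paper: }Section \ref{sec:setup} reduces the problem to Euclidean space. Section \ref{sec:man} proves Theorems \ref{thm:A} and \ref{thm:B} and gives the examples. Section \ref{sec:fol} proves Theorem \ref{thm:C}. The lemmas used along the way are proved in Section \ref{sec:tech}.

\section{Setup}\label{sec:setup}

\subsection{Notation}

A \emph{norm field} is a continuous family of norms $|\cdot|_z$, uniformly equivalent to the Euclidean norm. Base and fibre variables carry separate norm fields. The symbol $\|\cdot\|$ denotes the operator norm of a multilinear map, computed with the norms at the points over which its arguments and values lie. A map is \emph{$m$-flat} on a set if its derivatives of orders $0,\dots,m$ vanish there. The letter $C$ denotes a constant which may change between occurrences.

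\subsection{Common framework}

Let $g$ be the restriction of $f$ to $X\cap f^{-1}(X)$ if $\pm=-$, and the inverse of this restriction if $\pm=+$. In both cases $\dom(g)$ is open in $X$, and the ergodic $g$-invariant measures with compact support in $\dom(g)$ are the elements of $\PC$. Given a compact $K\subset X$, put $K_0:=K\cap g^{-1}(K)$. This is $K\cap f^{-1}(K)$ or $K\cap f(K)$, so it is compact. Choose a compact neighbourhood $L$ of $K_0$ in $\dom(g)$, and a compact neighbourhood $Y$ of $K\cup L\cup g(L)$ in $X$.

\vspace{2mm}
\noindent\textbf{Generating maps: }Let $E$ be as in Theorem \ref{thm:A} or \ref{thm:B}. Choose a $C^\infty$ subbundle $Q$ of $\T M$ near $X$ which complements $E$ on $X$. Let $\Pi_z:\RB^d\to Q_z$ be the orthogonal projection, and put $\Theta(z,y):=\exp_z(\Pi_zy)$.

Let $S\supset Y$ be a submanifold with $\T S=E$ on $Y$. Inverting the map $(z,v)\mapsto z+v$, where $z\in S$ and $v\in Q_z\oplus(\T_zM)^\perp$, gives a retraction $p$ into $S$, defined near $Y$ in $\RB^d$ and as smooth as $S$. Given $(z,y)\in\RB^d\times\RB^d$ near $(x,0)$ with $x\in L$, we seek $z'\in S$ near $gx$ and a small $y'\in Q_{pz}$ such that
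\begin{equation}\label{eq:gen}
f(\Theta(pz,y'))=\Theta(z',y)\quad(\pm=-),\qquad f(\Theta(z',y))=\Theta(pz,y')\quad(\pm=+).
\end{equation}
The linearised equations are, respectively,
\begin{equation}\label{eq:lin}
\T f(\D p\,\dot z+\dot y')=\dot z'+\Pi_{gx}\dot y,\qquad \T f(\dot z'+\Pi_{gx}\dot y)=\D p\,\dot z+\dot y'.
\end{equation}
They determine $(\dot z',\dot y')\in\T_{gx}S\times Q_x$ uniquely, since $\T f$ is invertible on $\T M/E$ in the first case and on $E$ in the second. The implicit function theorem gives local solutions, which patch together by uniqueness. We obtain \emph{generating maps}
\[
z'=G(z,y),\qquad y'=H(z,y)
\]
near $L\times\{0\}$, as smooth as $f$ and $S$. Identify $Q$ with $\T M/E$. At $(x,0)$ with $x\in L$, we have $G=gx$, $H=0$ and
\begin{equation}\label{eq:coc}
G_z=(\T f|_E)^{\mp1}\,\D p,\qquad H_y=(\T f|_{\T M/E})^{\pm1}\,\Pi_{gx},\qquad H_z=0.
\end{equation}

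\vspace{2mm}
\noindent\textbf{Adapted norms: }The matrices \eqref{eq:coc} depend only on $E$ and $Q$, and make sense on all of $\dom(g)$. The projections in them telescope along orbits. Hence the cocycles $G_z$ and $H_y^{\top}$ over $g$ have top exponents $\lambda^\pm(E)$ and $\lambda^\mp(\T M/E)$.

For Theorem \ref{thm:A} put $\ell:=\min\{a,k\}$ and $s:=a-\ell$. For Theorem \ref{thm:B} put $\ell:=1$ and $s:=0$. Apply Lemma \ref{lem:norms} to $G_z$ and $e^{s\tau}H_y^\top$ with the vectors $(\ell,1)$ and $(k,1)$, and dualise the second norm field. This gives norm fields, positive smooth functions $\alpha,\beta$, and constants $\kappa,\theta\in(0,1)$ such that, for all small $\eta>0$,
\begin{equation}\label{eq:adapt}
\begin{gathered}
\|G_z\|<(1-\kappa)\alpha,\qquad\|H_y\|<(1-\kappa)\beta,\qquad3\eta\|G_y\|<\kappa,\qquad\|H_z\|<(1-\theta)\eta,\\
\beta\alpha^je^{s\tau}<\theta\qquad(\ell\leq j\leq k)
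\end{gathered}
\end{equation}
on $L\times\{0\}$. The equations \eqref{eq:lin} involve $S$ only through its tangent spaces, and do so continuously. Thus, once $\eta$ is fixed, the generating maps exist and satisfy \eqref{eq:adapt} for \emph{every} $\epsilon$-carrier $S$ of $Y$ with $\epsilon$ small enough.

\vspace{2mm}
\noindent\textbf{The geometric graph transform: }Given maps $G,H$ and $\sigma$, define $y_\sigma$, $g_\sigma$ and $\sigma^\sharp$ by
\begin{equation}\label{eq:transform}
y_\sigma(z)=\sigma(g_\sigma z),\qquad g_\sigma z=G(z,y_\sigma(z)),\qquad\sigma^\sharp(z)=H(z,y_\sigma(z)),
\end{equation}
whenever the first two equations can be solved. Write $P:=\D\sigma(g_\sigma z)$ and $J:=(I-PG_y)^{-1}$. Differentiation gives $\D g_\sigma=(I-G_yP)^{-1}G_z$ and
\begin{align}
\D\sigma^\sharp&=\Psi(P):=H_z+H_yJPG_z=H_z+H_yP\,\D g_\sigma,\label{eq:D1}\\
\D^j\sigma^\sharp&=H_yJ\,\D^j\sigma(g_\sigma z)\,(\D g_\sigma)^{\otimes j}+R_j\qquad(j\geq2).\label{eq:Dj}
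\end{align}
By induction, $R_j$ is a polynomial in $J$, the derivatives of $G,H$ of orders $1,\dots,j$, and the $\D^i\sigma(g_\sigma z)$ with $1\leq i<j$. Each of its terms other than $\partial_z^jH$ contains one of these $\D^i\sigma(g_\sigma z)$ as a factor. We put $R_1:=H_z$. Finally,
\begin{equation}\label{eq:Psi}
\Psi(P)-\Psi(P')=H_y(I-PG_y)^{-1}(P-P')(I-G_yP')^{-1}G_z .
\end{equation}
Under \eqref{eq:adapt}, $\Psi$ is therefore $\beta\alpha$-Lipschitz on $\{\|P\|\leq3\eta\}$.

\section{Locally invariant manifold theorems}\label{sec:man}

Both theorems rest on the following Euclidean statement, in which $\delta:=\dist(\cdot,Y)$.

\begin{proposition}[Analytic graph transform]\label{prop:main}
Let $K_0\subset L\subset Y\subset\RB^d$ be compact, with $L$ a neighbourhood of $K_0$ in $Y$, and let $g:L\to Y$ be continuous. Let $1\leq\ell\leq k$ and $s\geq0$ be integers, with $s=0$ unless $\ell=k$, and put $a:=\ell+s$. Let $G,H$ be $C^{\max\{a,k\}}$ near $L\times\{0\}$ and satisfy \eqref{eq:adapt}. Assume that $G(\cdot,0)=g$ on $L$, and that $H(\cdot,0)$ is $m$-flat on $L$ for some $m\geq a-1$. If $s>0$, assume also that there is a bounded Lipschitz function $w\geq0$, comparable to $\delta$ near $Y$, such that
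\begin{equation}\label{eq:w}
w(G(z,0))\leq(e^{\tau(z)}+o(1))\,w(z)
\end{equation}
as $z$ tends to any point of the interior of $L$ in $Y$.

Then for all small $r>0$ there are an open set $V\subset\{\delta<r\}$, a function $\chi\in C_c^\infty(V;[0,1])$ equal to $1$ near $K_0$, and a $C^k$ map $\sigma:\RB^d\to\RB^d$ with $\sigma=\chi\sigma^\sharp$. Moreover $\|\D\sigma\|\leq\eta$, and $\sigma$ is $\min\{m,k\}$-flat on $Y$.
\end{proposition}

\begin{proof}
Fix a bounded open set $B\supset K_0$ such that $\overline B\cap Y$ lies in the interior of $L$ in $Y$. Put $V:=B\cap\{\delta<r\}$ and take $\chi$ from Lemma \ref{lem:cutoff}. For small $r$, points of $Y$ within $O(r)$ of $V$ lie in $L$. Also, the segment from any $z\in\supp\chi$ to a nearest point of $Y$ lies in $V$.

Let $\Sigma$ be the set of $C^k$ maps $\sigma$ which are supported in $\supp\chi$, are $(\ell-1)$-flat on $Y$, and satisfy
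\[
\|\D^\ell\sigma\|\leq R\,w^s,
\]
where $w^0:=1$. If $a=1$ we take $R:=\eta$. If $a\geq2$, the constant $R$ is chosen below, independently of $r$. In this proof $C$ depends on neither $R$ nor $r$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\D^i\sigma|\leq CR\,\delta^{a-i}\qquad(0\leq i\leq\ell).
\end{equation}
So $\|\D\sigma\|\leq\eta$ for small $r$. If $a\geq2$, we may also assume that $|\D^i\sigma|\leq\delta^s$ for $0\leq i<\ell$.

\vspace{1mm}
\noindent\textbf{Existence of $\sigma^\sharp$: }Let $\sigma\in\Sigma$ and $z\in V$, and let $x\in Y$ satisfy $|z-x|=O(r)$. On the ball $|y|\leq\sup|\sigma|=O(r)$ we have $G(z,y)=gx+O(r)$. The norm fields and the first derivatives of $G,H$ at the points involved therefore differ by $o(1)$, as $r\to0$, from their values over $x$ and $gx$. The strict inequalities \eqref{eq:adapt} absorb these errors.

In particular, $y\mapsto\sigma(G(z,y))$ is a $\kappa$-contraction of that ball for $|\cdot|_{gx}$. So \eqref{eq:transform} has a unique solution, which is $C^k$ by the implicit function theorem, and
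\begin{equation}\label{eq:basic}
\|J\|\leq(1-\kappa)^{-1},\qquad\|\D g_\sigma\|\leq\alpha,\qquad\|H_yJ\|\leq\beta\qquad\text{on }V.
\end{equation}
Since $\sigma(gx)=0$, the mean value inequality gives $|g_\sigma z-gx|_{gx}\leq(1-\kappa)\alpha(x)|z-x|_x+\kappa|g_\sigma z-gx|_{gx}$. Hence
\begin{equation}\label{eq:base}
|g_\sigma z-gx|_{gx}\leq\alpha(x)|z-x|_x,
\end{equation}
and so $\delta(g_\sigma z)\leq C\delta(z)$. If $s>0$, then $|g_\sigma z-G(z,0)|\leq C|y_\sigma(z)|\leq CR\,\delta(z)^2$ by \eqref{eq:taylor}. Thus \eqref{eq:w} and compactness give, uniformly on $V$ and $\Sigma$ as $r\to0$,
\begin{equation}\label{eq:w2}
w(g_\sigma z)\leq(e^{\tau(z)}+o(1))\,w(z).
\end{equation}

Put $\Gamma\sigma:=\chi\sigma^\sharp$, extended by zero. Suppose that $\sigma$ is $i$-flat on $Y$, with $i\leq\min\{m,k\}$. Since $g_\sigma=g$ on $Y\cap V$, the map $y_\sigma$ is $i$-flat there. Hence $\sigma^\sharp$ is $i$-flat on $Y\cap V$, and $\Gamma\sigma$ is $i$-flat on $Y$.

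\vspace{1mm}
\noindent\textbf{Derivative estimate: }By \eqref{eq:D1}, \eqref{eq:Dj}, \eqref{eq:basic} and \eqref{eq:w2},
\[
\|\D^\ell\sigma^\sharp\|\leq\theta R\,w^s+\|R_\ell\|\qquad\text{on }V.
\]
If $a=1$, then $\|R_1\|\leq(1-\theta)\eta-c$ for some $c>0$ independent of $r$, by \eqref{eq:adapt}.

If $a\geq2$, we claim that $\|R_\ell\|\leq C_0w^s$, with $C_0$ independent of $R$ and $r$. Each term containing a factor $\D^i\sigma(g_\sigma z)$ with $i<\ell$ is at most $C\delta(z)^s$. The remaining term is $\partial_z^\ell H(z,y_\sigma)$. It is bounded if $s=0$. If $s>0$, it is at most $C(\delta^s+|y_\sigma|)\leq C\delta^s$, because $H$ is $C^a$ and $H(\cdot,0)$ is $(a-1)$-flat on $L$. This proves the claim. We choose $R:=(C_0+1)/(1-\theta)$ and $c:=1$.

In both cases $\|\D^\ell\sigma^\sharp\|\leq(R-c)w^s$ on $V$, so $\sigma^\sharp$ satisfies \eqref{eq:taylor} on $\supp\chi$. Leibniz's rule and Lemma \ref{lem:cutoff} now give
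\[
\|\D^\ell\Gamma\sigma\|\leq(R-c)w^s+C\sum_{i=1}^\ell|\D^i\chi|\,R\,\delta^{s+i}\leq(R-c+CRr)\,w^s.
\]
Hence $\Gamma\Sigma\subset\Sigma$ for small $r$.

\vspace{1mm}
\noindent\textbf{Contraction estimate: }Put $\delta_*(z):=\min_{x\in Y}|z-x|_x$ and
\[
\|\sigma\|_*:=\sup_{z\in\supp\chi\setminus Y}\frac{|\sigma(z)|_z}{\delta_*(z)^\ell\,w(z)^s},
\]
which is finite on $\Sigma$ by \eqref{eq:taylor}. Let $\sigma,\tilde\sigma\in\Sigma$ and $z\in V$, and let $x$ realise $\delta_*(z)$. In the norm at $gx$,
\[
|y_\sigma(z)-y_{\tilde\sigma}(z)|\leq|(\sigma-\tilde\sigma)(g_\sigma z)|+\kappa|y_\sigma(z)-y_{\tilde\sigma}(z)|.
\]
It follows that $|\sigma^\sharp(z)-\tilde\sigma^\sharp(z)|_z\leq\beta(x)|(\sigma-\tilde\sigma)(g_\sigma z)|_{g_\sigma z}$. By \eqref{eq:base}, $\delta_*(g_\sigma z)\leq\alpha(x)\delta_*(z)$. With \eqref{eq:w2} and \eqref{eq:adapt}, this gives $\|\Gamma\sigma-\Gamma\tilde\sigma\|_*\leq\theta\|\sigma-\tilde\sigma\|_*$.

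Thus the iterates $\sigma_n:=\Gamma^n0$ converge uniformly, and so do $y_{\sigma_n}$ and $g_{\sigma_n}$. Lemma \ref{lem:smooth}, applied to $G$ and $\chi H$ with $\psi=w^s$, shows that $\sigma_n$ converges in $C^k$. Every iterate is $\min\{m,k\}$-flat on $Y$, so the limit has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We check the hypotheses of Proposition \ref{prop:main} for the generating maps of $S$. Let $z\in S$ tend to $x\in L$. If $\pm=-$, then taking $y'=0$ and a suitable $z'\in S$ solves \eqref{eq:gen} for $y=0$ with error $O(\dist(f(z),S))$. Since \eqref{eq:lin} is uniquely solvable, $|H(z,0)|\leq C\dist(f(z),S)$. If $\pm=+$, then $|H(z,0)|\leq C\dist(f(z'),S)$, where $z'=G(z,0)=gx+O(|z-x|)$. Either way $H(z,0)=o(|z-x|^m)$. Since $H(z,0)=H(pz,0)$, the map $H(\cdot,0)$ is $m$-flat on $L$.

In case (ii), put $w(z):=d_0(pz,Y)+|z-pz|$ near $Y$, and extend $w$ to a bounded non-negative Lipschitz function. Near $L\cup g(L)$ we have $d_0(\cdot,Y)=d_0(\cdot,X)$. Near interior points of $L$ we have $\Theta(pz,H(z,0))=pz+O(\delta(z)^2)$. Hence \eqref{eq:w} follows from \eqref{eq:gen} and the definition of a distance rate.

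Let $\sigma$ be given by Proposition \ref{prop:main}. Since $\sigma=\chi\sigma^\sharp$, we have $\sigma(z)\in Q_z$ for $z\in S$. The map $\iota(z):=\exp_z\sigma(z)$ on $S$ is the identity on $K$ and an immersion there. It therefore embeds a neighbourhood of $K$ onto a $C^k$ manifold $N_0$, which has the required contact with $S$. For $z\in S$ near $K_0$, equation \eqref{eq:gen} reads
\begin{equation}\label{eq:inv}
f(\iota(z))=\iota(g_\sigma z)\quad(\pm=-),\qquad f(\iota(g_\sigma z))=\iota(z)\quad(\pm=+).
\end{equation}
In the first case, $f$ maps a neighbourhood of $K\cap f^{-1}(K)$ in $N_0$ into $N_0$. In the second, $g_\sigma|_S$ must be an immersion, hence a local diffeomorphism of $S$. So $f$ maps a neighbourhood of $g(K_0)=K\cap f^{-1}(K)$ in $N_0$ locally diffeomorphically into $N_0$. Lemma \ref{lem:local} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
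Necessity is clear in all three parts.

\vspace{1mm}
\noindent\textbf{Parts (a) and (b): }We first glue local $\epsilon$-carriers, for small $\epsilon\geq0$. Cover $Y$ by finitely many small open sets $U_i\subset M$ such that $X\cap U_i$ has an $\epsilon$-carrier $S_i$. Let $p_i$ be its retraction, as in Section \ref{sec:setup}, and let $(\psi_i)$ be a subordinate partition of unity near $Y$. Then
\[
\phi(z):=\sum_i\psi_i(z)\,\Pi_z(z-p_iz)
\]
is a $C^k$ section of $Q$ vanishing on $Y$. Its derivative at $x\in Y$ is a convex combination of the projections $\T_xM\to Q_x$ along the spaces $\T_xS_i$. Its zero set near $Y$ is therefore an $O(\epsilon)$-carrier $S$ of $Y$.

For (a), apply Theorem \ref{thm:A} to $S$, with $q=k$, $m=1$ and the interior of $Y$ in $X$ as reference set. Its hypothesis holds because $\rho^\pm_j$ is affine in $j$.

For (b), fix a small $\eta$ and then take $\epsilon$ so small that \eqref{eq:adapt} holds. Apply Proposition \ref{prop:main} with $\ell=1$ and $s=m=0$. The last paragraph of the preceding proof yields a locally invariant $O(\epsilon+\eta)$-carrier of $K$.

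It remains to prove the tangency claim. For $x\in Y$, write $E_x$ as the graph of a linear map $\T_xS\to Q_x$, and let $P_x$ be its composition with $\D p$. For small $\epsilon$ we have $\|P_x\|\leq\eta$. The space $E_x$ is the preimage ($\pm=-$) or image ($\pm=+$) of $E_{gx}$ under $\T f$. So \eqref{eq:lin} gives $P_x=\Psi(P_{gx})$ for $x\in K_0$. The map $\D\sigma$ satisfies the same identity on $K_0$. If the $g$-orbit of $x$ stays in $K$, then \eqref{eq:Psi} gives $\|P_x-\D\sigma(x)\|\leq2\eta\theta^n$ for all $n$, as required.

\vspace{1mm}
\noindent\textbf{Part (c), a $C^1$ solution: }Here $K_0=K=L=Y=X$. We use Whitney's theorem \cite{Wh} in the following form. Let $\phi$ and $\Lambda$ be continuous on a compact set in $\RB^d$, with $\phi(x')-\phi(x)-\Lambda_x(x'-x)=o(|x'-x|)$ uniformly. Then $\phi$ has a $C^1$ extension which has derivative $\Lambda$ on the set and is $C^\infty$ off it.

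By the secant condition, this applies on $X$ to $\phi=0$ and the projections $\Lambda_x:\RB^d\to Q_x$ along $E_x\oplus(\T_xM)^\perp$. Near $X$, the zero set of the section $\Pi\phi$ of $Q$ is a $C^1$ manifold $S_0\supset X$ tangent to $E$. Smoothing this section gives a $C^\infty$ manifold $S$ such that, near $X$, we have $S_0=\{\exp_z\varsigma(z)\}$ for a section $\varsigma$ of $Q_S$ which is as $C^1$-small as we wish. Let $X'\subset S$ and $g':X'\to X'$ correspond to $X$ and $g$.

For $x\in X'$, equation \eqref{eq:gen} for $S$ has the solution $(z,y,z',y')=(x,\varsigma(g'x),g'x,\varsigma(x))$. As $S\to S_0$, its linearisation there tends uniformly to \eqref{eq:lin} for $S_0$. We thus obtain $C^k$ generating maps $G^0,H^0$ near the points $(x,\varsigma(g'x))$.

By Whitney's theorem there is a compactly supported $C^1$ map $u_0$, smooth off $X'$, with the same $1$-jet as $\varsigma\circ p$ on $X'$. Define $C^1$ maps $G,H$ near $X'\times\{0\}$ by
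\[
G=G^0(z,u_0(G)+y),\qquad H=H^0(z,u_0(G)+y)-u_0(z).
\]
On $X'\times\{0\}$ we have $G=g'$ and $H=0$. We also have $H_z=0$ there, by the invariance of $E$, as in part (b). For $S$ close enough to $S_0$, both $(G,H)$ and $(G^0,H^0)$ satisfy \eqref{eq:adapt} over $X'$, and $\|\D u_0\|<\eta$ on $X'$.

Proposition \ref{prop:main}, with $k=\ell=m=1$ and $s=0$, gives a $C^1$ map $\sigma$ which is $1$-flat on $X'$. Put $u:=u_0+\sigma$ and $h:=g_\sigma$. On $V$,
\begin{equation}\label{eq:u}
h(z)=G^0(z,u(hz)),\qquad u(z)=H^1(z,u(hz)),\qquad H^1:=\chi H^0+(1-\chi)u_0.
\end{equation}
The map $H^1$ is $C^k$, because $\chi=1$ near $X'$.

\vspace{1mm}
\noindent\textbf{Part (c), regularity: }Suppose that $u$ is $C^j$ with $1\leq j<k$. Then $h$ is $C^j$, by the implicit function theorem. By \eqref{eq:u}, the derivative $U:=\D u$ satisfies $U(z)=\Psi(z,U(hz))$ on $V$. Here $\Psi$ is the expression \eqref{eq:D1} for $G^0,H^1$, evaluated at $(z,u(hz))$, and is $C^j$. For small $r$ we have $\|U\|\leq2\eta$ on $h(V)$. By \eqref{eq:Psi}, we also have $\|\Psi_P\|\leq\beta\alpha\leq\theta$ when $\|P\|\leq3\eta$. Shrink $V$ around $\supp\chi$ so that $h$ and $\Psi$ have bounded derivatives.

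Off $\supp\chi$ we have $U=\Psi=\D u_0$, which is smooth. Choose a smooth $U_0$, equal to $U$ outside a compact subset of $V$, with $\sup\|U_0-U\|<\eta$. Define $U_{n+1}(z):=\Psi(z,U_n(hz))$ on $V$, and $U_{n+1}:=U$ elsewhere. Then $\|U_n-U\|\leq\theta^n\eta$. On $V$,
\[
\|\D U_{n+1}\|\leq\beta\alpha^2\sup\|\D U_n\|+C\leq\theta\sup\|\D U_n\|+C,
\]
so the $\D U_n$ are uniformly bounded. Apply Lemma \ref{lem:smooth} with $(h,\Psi,\beta\alpha,1,j)$ in place of $(G,H,\beta,\ell,k)$ and with $\psi=1$. It shows that $U$ is $C^j$. By induction, $u$ is $C^k$.

The map $\iota(z):=\exp_zu(z)$ embeds a neighbourhood of $X'$ in $S$ onto a $0$-carrier of $X$. It satisfies \eqref{eq:inv}, and we conclude as before.
\end{proof}

We close the section by testing the hypotheses.

\begin{example}[Sharpness of (i)]\label{ex:1}
Let $j\geq2$, $f(x,y)=(x/2,2^{-j}y+x^j)$ and $X=\{0\}$. The $x$-axis is invariant to order $j-1$, and $\rho_i^\pm=\pm(i-j)\log2$. A locally invariant graph satisfies $\sigma(x/2)=2^{-j}\sigma(x)+x^j$. Comparing $j$th derivatives at $0$ shows that it is not $C^j$. Taking $\pm=-$ and $a=j\leq k$, or $\pm=+$ and $a\leq j=k$, shows that neither inequality in (i) can be made weak.
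\end{example}

\begin{example}[Sharpness of (ii)]\label{ex:2}
Let $a>k$ and $b>0$, and choose $\phi\in C_c^\infty((3/4,3/2))$ with $\phi(1)=1$. On $(\RB/2\pi\mathbb Z)\times\RB^2$ consider the $C^a$ map
\[
f(\vartheta,x,y)=\Big(2\vartheta,\ \frac x2,\ by+\sum_{l\geq1}l^{-1}2^{-la}\phi(2^lx)\cos(2^l\vartheta)\Big).
\]
The surface $S=\{y=0\}$ is invariant to order $a$ along $X=\{x=y=0\}$, and any constant $\tau>-\log2$ is a distance rate. So is $\tau=-\log2$ itself, for the metric $d\vartheta^2+(1+x^2)^2dx^2+\epsilon\,dy^2$ with $\epsilon$ small. Thus (ii) holds with $\pm=-$ when $b>2^{2k-a}$. If $a>2k$, this includes cases in which the normal direction is contracted while $X$ is expanded.

Now let $b=2^{2k-a}$, and suppose that the graph of $\sigma$ is locally invariant. Iterating the invariance equation $n$ times expresses $\sigma(\vartheta,2^{-l})$, for large $l$, as the $n$th partial sum of
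\[
-b^{-1}2^{-la}\sum_{i\geq0}(l+i)^{-1}4^{-ki}\cos(2^l4^i\vartheta)
\]
plus a function of $2^n\vartheta$. So this is its Fourier series, up to a constant. By Sidon's theorem, a bounded function with lacunary Fourier series has summable coefficients \cite[Chapter VI]{Zyg}. Hence $\sigma$ is not $C^k$.
\end{example}

\begin{example}[Reversibility]\label{ex:3}
Let $X=\{0,e\}\subset\RB^2$. Let $f(x,y)=(2x,0)$ and $f(e+(x,y))=(x,\exp(-1/x^2))$ for small $(x,y)$. The union of short horizontal segments through $0$ and $e$ is invariant to all orders, and $\rho_j^+=-\infty$. A locally invariant curve tangent to these segments must be horizontal near $0$. It then cannot contain the image of its part near $e$.
\end{example}

\begin{example}[Exact tangency]\label{ex:4}
Let $f(t,u,v)=(t+1,u/2,2v)$ and let $X$ be the negative $t$-axis. Let $\omega$ be small, continuous, $1$-periodic and nowhere differentiable. Let $E^-$ and $E^+$ be spanned by $(0,1,4^t\omega(t))$ and $(0,0,1)$. These bundles are locally invariant and satisfy the spectral hypotheses of \cite{Mac} for every $k$. Yet no $C^2$ surface is tangent to $\T X\oplus E^-$ along a segment of $X$.
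\end{example}

\section{Locally invariant foliation theorems}\label{sec:fol}

We now work under the hypotheses of Theorem \ref{thm:C}, so that $s\in\{1,2\}$. Keep $g,K_0,L,Y$ from Section \ref{sec:setup}. Let $p$ be a $C^k$ retraction onto $S$ of a neighbourhood of $S$ in $\RB^d$. Put $h:=(f|_S)^{\mp1}\circ p$, which is a $C^k$ extension of $g$ near $L$.

Let $Q$ be a smooth plane field near $X$ complementing $F$. Let $F'$ be a $C^k$ plane field close to $F$ on $Y$, with $F'=F$ on $X$ if $F$ is $C^k$. Write $\Pi,\Pi'$ for the orthogonal projections onto $Q,F'$, and put $f_x:=\exp_{f(x)}^{-1}\circ f\circ\exp_x$. Given $z$ near $L$ and small $u,y\in\RB^d$, we solve
\begin{equation}\label{eq:genF}
f_{pz}(\Pi'_{pz}u+y')=u'+\Pi_{hz}y\quad(\pm=-),\qquad f_{hz}(u'+\Pi_{hz}y)=\Pi'_{pz}u+y'\quad(\pm=+)
\end{equation}
for $u'\in F'_{hz}$ and $y'\in Q_{pz}$. As in Section \ref{sec:setup}, this defines $C^k$ maps $u'=G(z,u,y)$ and $y'=H(z,u,y)$. Both vanish when $u=y=0$.

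For $F'=F$, the linearised equations give $G_u=(\T f|_F)^{\mp1}\Pi'$, $H_y=(\T f|_{\T M/F})^{\pm1}\Pi$ and $H_u=0$ over $\dom(g)$. Apply Lemma \ref{lem:norms} to the cocycles $\D h$, $G_u$, $H_y^\top$ with the vectors $(0,1,0)$, $(0,s,1)$ and $(k,s,1)$. Then choose $\eta\in(0,1)$ small, and then $F'$ close to $F$. We obtain norm fields for $z,u,y$, smooth positive functions $\alpha,\nu,\beta$, and $\kappa,\theta\in(0,1)$ such that
\begin{equation}\label{eq:adaptF}
\begin{gathered}
\|G_u\|<(1-\kappa)\nu,\qquad\|H_y\|<(1-\kappa)\beta,\qquad\eta\|G_y\|<\kappa,\qquad\|H_u\|<(1-\theta)\eta,\\
\|\D h\|<\alpha,\qquad\nu<1,\qquad\beta\nu^s\max\{1,\alpha\}^k<\theta.
\end{gathered}
\end{equation}
By continuity, these hold for $z$ in the closure of a small neighbourhood $V$ of $L$ and for $|u|_z,|y|_{hz}\leq2r$, with $r<1$ small. Fix $\chi\in C_c^\infty(V;[0,1])$, equal to $1$ near $K_0$, with $X\cap\supp\chi\subset L$.

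The extra regularity of $f$ enters only through the bounds
\begin{equation}\label{eq:class}
|\partial_z^iG|\leq C(|u|+|y|),\qquad|\partial_z^iH|\leq C(|u|^s+|y|),\qquad\text{and, if $s=2$,}\quad|\partial_z^iH_u|\leq C(|u|+|y|),
\end{equation}
for $0\leq i\leq k$. To prove them, use smooth local trivialisations of $\T M$ and $C^k$ frames for $F'$ and $Q$. Equation \eqref{eq:genF} becomes $f_\xi(B_1\zeta)=B_2\zeta$. Here $\zeta$ lists the coordinates of $(u,y,u',y')$, while the point $\xi$ and the matrices $B_1,B_2$ are $C^k$ functions of $z$. With $(\xi,B_1,B_2)$ regarded as a free parameter, the equation is $C^{k+s-1,1}$, and hence so is its solution. By the chain rule, $\partial_z^iG$ and $\partial_z^iH$ are $C^{s-1,1}$ in $(u,y)$, uniformly in $z$. Now $G(z,0,0)$ and $H(z,0,0)$ vanish identically. So does $H_u(z,0,0)$ when $s=2$, since then $X=S$ and $F'=F$. Taylor's theorem gives \eqref{eq:class}.

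\begin{proposition}[Foliation graph transform]\label{prop:fol}
For small $r$ there is a $C^k$ map $\sigma$ on $\{(z,u):|u|_z<r\}$ with $\sigma(z,0)=0$ and $\|\partial_u\sigma\|\leq\eta$, such that
\[
\sigma(z,u)=\chi(z)H(z,u,\sigma(hz,u')),\qquad\text{where }u'=G(z,u,\sigma(hz,u')).
\]
If $F'=F$ on $X$, then $\partial_u\sigma(x,0)=0$ for all $x\in X$.
\end{proposition}

\begin{proof}
\noindent\textbf{Uniform convergence: }If $s=1$, put $R:=\eta$. If $s=2$, use \eqref{eq:class} to choose $R$ such that $\|H_u\|\leq(1-\theta)R|u|$ whenever $|y|\leq|u|$, and take $r\leq\eta/R$. Starting from $\sigma_0:=0$, we construct $C^k$ maps with
\begin{equation}\label{eq:ind}
\sigma_n(z,0)=0,\qquad\|\partial_u\sigma_n(z,u)\|\leq R|u|_z^{s-1}\leq\eta.
\end{equation}
Given $\sigma_n$ and $z\in V$, the map $u'\mapsto G(z,u,\sigma_n(hz,u'))$ is a $\kappa$-contraction which preserves the ball $|u'|_{hz}\leq\nu(z)|u|_z$. Its fixed point $u'_n(z,u)$ is $C^k$, and $\|\partial_uu_n'\|\leq\nu$. Put $\sigma_{n+1}:=\chi H(z,u,\sigma_n(hz,u_n'))$, extended by zero. Then
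\[
\|\partial_u\sigma_{n+1}\|\leq(1-\theta)R|u|^{s-1}+\beta R(\nu|u|)^{s-1}\nu\leq R|u|^{s-1},
\]
so \eqref{eq:ind} persists. As in Proposition \ref{prop:main}, $|\sigma_{n+1}-\sigma_n|(z,u)\leq\beta\,|\sigma_n-\sigma_{n-1}|(hz,u_n')$. Successive differences therefore contract by the factor $\theta$ in the norm $\sup|\sigma|/|u|^s$. So $\sigma_n$ and $u_n'$ converge uniformly, and their limits solve the stated equations. If $F'=F$ on $X$, then $\partial_u\sigma_n(x,0)=0$ on $X$ by induction. It remains to prove local convergence in $C^k$.

\vspace{1mm}
\noindent\textbf{Rescaling: }On $\Omega:=\{(z,t,v):t<\log r,\ |v|_z<1\}$ put
\[
\hat\sigma_n(z,t,v):=e^{-st}\sigma_n(z,e^tv).
\]
Over $V$, the map $\hat\sigma_{n+1}$ is the transform \eqref{eq:transform} of $\hat\sigma_n$ for the generating maps
\begin{align*}
\hat G(z,t,v,\hat y)&:=\big(hz,\ t+\log\nu,\ \nu^{-1}e^{-t}G(z,e^tv,\nu^se^{st}\hat y)\big),\\
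\hat H(z,t,v,\hat y)&:=\chi\,e^{-st}H(z,e^tv,\nu^se^{st}\hat y),
\end{align*}
where $\nu=\nu(z)$ and $|\hat y|_{hz}<2R$. The base maps are $\hat g_n=(hz,\,t+\log\nu,\,\nu^{-1}e^{-t}u_n'(z,e^tv))$. They increase neither $t$ nor $|v|$, so they and their limit take values in $\Omega$.

A derivative of $\hat H$ of order at most $k$ is a sum of terms bounded by
\[
Ce^{(b+sc-s)t}\,|\partial_z^i\partial_u^b\partial_y^cH|,\qquad i+b+c\leq k.
\]
If $c\geq1$ or $b\geq s$, such a term is bounded because $t<0$. The remaining terms are bounded by \eqref{eq:class}. The same argument, with exponent $(b+sc-1)t$, bounds the derivatives of $\hat G$.

\vspace{1mm}
\noindent\textbf{Derivative estimates: }The scale factors cancel in the operator $J$ of the rescaled problem, which is $\hat J=(I-\partial_u\sigma_n\,G_y)^{-1}$. Hence $\|\hat J\|\leq(1-\kappa)^{-1}$ and $\|\hat H_{\hat y}\hat J\|\leq\beta\nu^s$. By \eqref{eq:ind}, the maps $\hat\sigma_n$, $\partial_v\hat\sigma_n$ and $\partial_t\hat\sigma_n=\partial_v\hat\sigma_n\,v-s\hat\sigma_n$ are uniformly bounded. The $z$-component of \eqref{eq:D1} then gives, over $V$,
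\[
\|\partial_z\hat\sigma_{n+1}\|\leq\beta\nu^s\alpha\sup\|\partial_z\hat\sigma_n\|+C\leq\theta\sup\|\partial_z\hat\sigma_n\|+C.
\]
So the $\D\hat\sigma_n$ are uniformly bounded, and hence so are the $\D\hat g_n$.

The matrix $\D\hat g_n$ is block lower triangular in $(z,t,v)$, with diagonal blocks of norms at most $\alpha$, $1$ and $1$. For $A\geq1$, use the norm $\max\{A^2|\dot z|_z,A|\dot t|,|\dot v|_z\}$. Then
\[
\|\D\hat g_n\|\leq\hat\alpha:=\max\{1,\alpha\}+C/A.
\]
For large $A$, \eqref{eq:adaptF} gives $\sup_V\beta\nu^s\hat\alpha^k<1$. Lemma \ref{lem:smooth}, with $\ell=1$ and $\psi=1$, shows that $\hat\sigma_n$ converges locally in $C^k$. Fixing $t$ shows that $\sigma_n$ does too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
For $x\in S$ near $K$ and small $u\in F'_x$, put $\iota(x,u):=\exp_x(u+\sigma(x,u))$. Then $\iota(x,0)=x$. For $x\in K$, the map $\partial_u\iota(x,0)$ is injective, with image as close to $F_x$ as we wish. Since $F_x\cap\T_xS=0$, the map $\iota$ embeds a neighbourhood of the zero section over $K$ onto a $C^k$ manifold $W_0$. Define $\pi(\iota(x,u)):=x$. For $x$ near $K_0$, equation \eqref{eq:genF} and Proposition \ref{prop:fol} give
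\[
f(\iota(x,u))=\iota(hx,u')\quad(\pm=-),\qquad f(\iota(hx,u'))=\iota(x,u)\quad(\pm=+).
\]
Arguing as after \eqref{eq:inv}, we find a neighbourhood of $K\cap f^{-1}(K)$ in $W_0$ which $f$ maps into $W_0$, locally diffeomorphically if $\pm=+$, and on which $\pi\circ f=f\circ\pi$. Let $W_1$ be a small neighbourhood of $K$ in $W_0$. By Lemma \ref{lem:local}, $W:=W_1\cap\pi^{-1}(W_1)$ has the required invariance properties.

If $F$ is $C^k$, exact tangency follows from Proposition \ref{prop:fol}. Otherwise $s=1$. Write $F_x$ as the graph of a linear map $F'_x\to Q_x$, and let $P_x$ be its composition with $\Pi'_x$. We may assume that $\|P_x\|\leq\eta$. On $K_0$, both $P_x$ and $\partial_u\sigma(x,0)$ satisfy
\[
P_x=H_u+H_y(I-P_{gx}G_y)^{-1}P_{gx}G_u .
\]
By \eqref{eq:Psi}, the right side is Lipschitz in $P_{gx}$ with constant $\beta\nu\leq\theta$. The two solutions therefore agree at every point whose $g$-orbit stays in $K$.
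\end{proof}

\section{Technical lemmas}\label{sec:tech}

The first lemma turns inequalities between exponents into one-step bounds. It uses the semi-uniform subadditive ergodic theorem \cite[Appendix A]{Mor}, in the following form. Let $(\phi_n)$ be a submultiplicative sequence of continuous non-negative functions over a continuous self-map of a compact metric space. If $\lim\frac1n\int\log\phi_n\,d\mu<0$ for every ergodic $\mu$, then $\phi_n\to0$ uniformly.

\begin{lemma}\label{lem:norms}
Let $X,g,L$ be as in Section \ref{sec:setup}. Let $A_1,\dots,A_t$ be continuous square-matrix cocycles over $g$, with top exponents $\lambda_i$. Suppose given finitely many non-zero vectors $e$ of non-negative integers such that $\sum_ie_i\lambda_i<0$ on $\PC$. Then for each $i$ there are a norm field and a smooth positive function $\alpha_i$ on $\RB^d$ such that, on $L$,
\[
\|A_i\|<\alpha_i,\qquad\prod_i\alpha_i^{e_i}<1\quad\text{for each }e.
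\]
\end{lemma}

\begin{proof}
Multiply each $A_i$ by a continuous function $X\to[0,1]$ which equals $1$ on $L$ and has compact support $L'\subset\dom(g)$. This does not increase the exponents. Put $A_i^n(x):=A_i(g^{n-1}x)\cdots A_i(x)$, read as zero if the orbit leaves $L'$ before time $n$. These products are continuous on $X$.

Fix $e$ and put $\phi_n:=\prod_i|A_i^n|^{e_i}$. The compact sets $Z_n:=\{x:x,\dots,g^nx\in L'\}$ decrease to a forward invariant compact set $Z$, possibly empty. By the theorem just quoted, some $\phi_{n_0}$ is less than $1/2$ on $Z$, and hence on some $Z_{n_1}$. If $\phi_n(x)\neq0$, then $g^lx\in Z_{n_1}$ for all $l<n-n_1$. Submultiplicativity gives $\sup_X\phi_n\to0$. We may therefore fix $N$, and then $\epsilon>0$, such that the functions
\[
\alpha_i:=(1+\epsilon)(|A_i^N|+\epsilon)^{1/N}
\]
satisfy $\prod_i\alpha_i^{e_i}<1$ for every $e$.

Drop the index $i$. There are $N$ ways to cut a long orbit segment into blocks of length $N$ and two shorter end blocks. Taking the geometric mean of the resulting bounds gives $|A^n(x)|\leq C(1+\epsilon)^{-n}\prod_{l<n}\alpha(g^lx)$ whenever $A^n(x)\neq0$. Hence
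\[
|v|_x^2:=\sum_{n\geq0}|A^n(x)v|^2\prod_{l<n}\alpha(g^lx)^{-2}
\]
defines a continuous family of inner products on $X$. For $x\in L$ it satisfies $|A(x)v|_{gx}^2=\alpha(x)^2(|v|_x^2-|v|^2)$, so $\|A(x)\|<\alpha(x)$. Finally, extend the inner products and $\alpha$ from the compact set $L\cup g(L)$ to $\RB^d$, and approximate $\alpha$ by a smooth function.
\end{proof}

The next lemma, a form of the fibre contraction principle, is our only source of smoothness.

\begin{lemma}\label{lem:smooth}
Let $V\subset\Omega$ be open subsets of a Euclidean space, with base and fibre norm fields on $\Omega$. Let $G,H$ be $C^k$ on an open set $O$, with bounded derivatives of orders $1,\dots,k$. Let $\sigma_n$ be $C^k$ maps on $\Omega$ which all agree on a fixed neighbourhood of $\Omega\setminus V$, and let $\sigma_0$ have bounded derivatives. Suppose that $\sigma_{n+1}=\sigma_n^\sharp$ on $V$, with $C^k$ base maps $g_n:V\to\Omega$. Let $1\leq\ell\leq k$, and let $\psi\geq0$ be bounded and continuous on $\Omega$, with $\psi=1$ if $\ell<k$. Assume the following.
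\begin{enumerate}
\item $\sigma_n\to\sigma$ and $g_n\to g_\infty$ locally uniformly, with $g_\infty z\in\Omega$ and $(z,\sigma(g_\infty z))\in O$ for $z\in V$.
\item The operators $J$ and the derivatives $\D^i\sigma_n$, $1\leq i\leq\ell$, are uniformly bounded, and $\|\D^\ell\sigma_n\|\leq C\psi$.
\item There are continuous functions $\alpha,\beta$ on $V$ and $\theta<1$ such that $\|\D g_n\|\leq\alpha$, $\|H_yJ\|\leq\beta$, and $\beta\alpha^j\,(\psi\circ g_\infty)\leq\theta\psi$ for $\ell\leq j\leq k$.
\end{enumerate}
Then $\sigma_n\to\sigma$ locally in $C^k$.
\end{lemma}

\begin{proof}
Derivatives of order less than $\ell$ converge locally uniformly, by the Arzel\`a--Ascoli theorem. Let $\ell\leq j\leq k$, and suppose that the derivatives of orders $1,\dots,j-1$ are uniformly bounded and converge locally uniformly. If $j>\ell$, then \eqref{eq:Dj} gives $\|\D^j\sigma_{n+1}\|\leq\theta\sup\|\D^j\sigma_n\|+C$ on $V$. So in all cases $\|\D^j\sigma_n\|\leq C\psi$. Define
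\[
\omega(x):=\limsup_{n,n'\to\infty,\ z,z'\to x}\|\D^j\sigma_n(z)-\D^j\sigma_{n'}(z')\|_x .
\]
Then $\omega\leq C\psi$, and $\omega=0$ off $V$. We claim that
\begin{equation}\label{eq:osc}
\omega(x)\leq\beta(x)\alpha(x)^j\,\omega(g_\infty x)\qquad(x\in V).
\end{equation}
For $j\geq2$ this follows from \eqref{eq:Dj}, because $H_yJ$, $\D g_n$ and $R_j$ converge locally uniformly.

For $j=1$, write $y$ and $g$ for $y_{\sigma_n}$ and $g_n$ at $z$, and mark the quantities belonging to $(n',z')$ by a prime. From $\D y=P\,\D g$ and $\D g=G_z+G_y\D y$ we get
\[
(I-PG_y)(\D y-\D y')=P(G_z+G_y\D y')-P'\D g'=(P-P')\D g'+o(1).
\]
Hence $\D\sigma_{n+1}(z)-\D\sigma_{n'+1}(z')=H_yJ(P-P')\D g'+o(1)$, which gives \eqref{eq:osc}.

By \eqref{eq:osc} and hypothesis 3, any bound $\omega\leq c\psi$ improves to $\omega\leq\theta c\psi$. So $\omega=0$, which means that $\D^j\sigma_n$ is uniformly Cauchy on compact sets. Induction on $j$ finishes the proof.
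\end{proof}

We also need a logarithmic cutoff around an arbitrary compact set, with control of higher derivatives.

\begin{lemma}\label{lem:cutoff}
Let $K_0\subset Y\subset\RB^d$ be compact, let $\delta:=\dist(\cdot,Y)$, and let $B\supset K_0$ be open. There are a compact $B_0\subset B$ and a constant $C$ with the following property. For each $r\in(0,1)$ there is a smooth $\chi:\RB^d\to[0,1]$, equal to $1$ near $K_0$ and supported in $B_0\cap\{\delta<r\}$, such that $\delta^i|\D^i\chi|\leq Cr$ for $1\leq i\leq k$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the indicator of $\{\delta\leq t/2\}$, mollified at scale $t/4$. For $i\geq1$, the derivative $\D^i\varphi_t$ is supported in $\{t/4\leq\delta\leq3t/4\}$ and bounded by $Ct^{-i}$. Take an integer $n\geq1/r$, and let $\varphi$ be the average of the $\varphi_t$ over $t=r,r/4,\dots,r/4^{n-1}$. The derivatives of the summands have disjoint supports, so $\delta^i|\D^i\varphi|\leq C/n\leq Cr$. Put $\chi:=b\varphi$, where $b\in C_c^\infty(B;[0,1])$ is a fixed function equal to $1$ near $K_0$. Leibniz's rule gives the bound, since $\delta<r$ on $\supp\varphi$.
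\end{proof}

The last lemma passes from invariance near $K\cap f^{-1}(K)$ to local invariance.

\begin{lemma}\label{lem:local}
Let $N_0$ be a $C^k$ submanifold containing a compact set $K$. Let $O$ be an open neighbourhood of $K\cap f^{-1}(K)$ in $N_0$ with $f(O)\subset N_0$. Then every sufficiently small open neighbourhood $N$ of $K$ in $N_0$ is locally invariant, and $N\cap f^{-1}(N)\subset O$. If $f:O\to N_0$ is a local diffeomorphism which is injective on $K\cap f^{-1}(K)$, then such $N$ are diffeomorphically locally invariant.
\end{lemma}

\begin{proof}
Every small enough open neighbourhood $U$ of $K$ in $M$ satisfies $N_0\cap U\cap f^{-1}(U)\subset O$. Otherwise points of $N_0\setminus O$ would accumulate on $K\cap f^{-1}(K)$. For $N=N_0\cap U$ we therefore have $f(N)\cap U\subset N$ and $N\cap f^{-1}(N)\subset O$. For the last claim, a local diffeomorphism which is injective on a compact set is injective near it. So we may first shrink $O$ until $f|_O$ is injective.
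\end{proof}

\section*{Declaration of AI assistance}
This paper was written by an AI system.

\end{document}
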